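\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Reg{\mathrm{Reg}}
\def\post{\mathcal{P}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\clip}{clip}

\title{The Exact Price of Crowdsourcing Without Ground Truth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A center wants to know the consensus of a large population. It can consult only $K$ members, and it never observes the consensus. We determine how much accuracy it loses relative to an oracle that knows the data-generating process. We assume only exchangeability and finite variance, so estimates may be categorical, non-Gaussian and dependent. To first order, the loss in mean squared error is $\tau^2/K$, where $\tau^2$ is the part of a crowdworker's squared deviation from the consensus that can be predicted from other crowdworkers. For every crowd, averaging the leave-one-out predictions of the crowdworkers attains this value as $K$ grows along a set of density one. This follows from a nonasymptotic formula whose remainders have a bounded sum over all $K$. A local minimax bound shows that the constant is optimal at every crowd. When errors are uncorrelated with the outcome, one more regression removes the first-order loss. We also treat misspecified models, missing estimates and finitely many rounds.
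\end{abstract}

\section{Introduction}

Pooling human judgments is the standard way to grade essays, label images and rate the responses of language models. Often the quantity of interest is what a large population would say on average, while the budget pays for only a few of its members. Averaging their estimates is safe, but it ignores everything that past tasks reveal about them. Methods that use this information, beginning with that of \citet{dawid}, are usually justified by a model of how crowdworkers err. Model-based methods can lose to simple voting when the model is wrong \citep{cheng}.

\citet{kagrecha} proposed to replace such models by self-supervised learning (SSL). Their method, predict-each-worker, learns to predict every crowdworker from the rest and converts the gradients and errors of these predictors into aggregation weights. They pose the problem for general exchangeable crowds. They prove optimality when estimates are jointly Gaussian with errors independent of the outcome, and they leave categorical estimates open. The question behind their work is broader: with no ground truth and no model, how close can one come to the best possible aggregate?

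We answer this question to first order in $1/K$. A crowdworker's deviation from the consensus has a \emph{shared} part, which can be predicted from enough other crowdworkers, and an \emph{idiosyncratic} part, which cannot. Let $\tau^2$ be the mean square of the shared part. If we predict each crowdworker from the others and average the predictions, then for every crowd,
\begin{equation*}
\text{mean squared error}\;=\;\text{oracle's mean squared error}\;+\;\frac{\tau^2}{K}\;+\;\text{remainder}.
\end{equation*}
The remainder is $o(1/K)$ outside a set of $K$ of density zero (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). No method improves on the constant $\tau^2$ throughout a neighborhood of any crowd, however many rounds it observes (Theorem~\ref{thm:lower}). Thus a center can handle idiosyncratic error as well as the oracle does, but it can reduce shared error only at the rate given by averaging over its pool.

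A further assumption can break this barrier. If errors are uncorrelated with the outcome, the term $\tau^2/K$ can be removed, and SSL matches the nonlinear oracle to first order (Theorem~\ref{thm:orth}). No Gaussian assumption is needed. A change of aggregation rule is needed: on two elementary crowds, the error of the gradient formula of \citet{kagrecha} \emph{grows} with $K$ (Section~\ref{sec:study}).

Averaging held-out predictions is not itself new. \citet{aurora} analyze it for conditionally iid replicates, which have no shared error. Our contribution is the theory for crowdworkers with persistent differences and dependencies: the exact price, its optimality, and a condition under which it vanishes.

\section{Problem Formulation}

In round $t$, crowdworker $k$ provides an estimate
\begin{equation*}
Y_{t,k}=F(U_t,V_k,\xi_{t,k})\in\R^d,\qquad \E|Y_{t,k}|^2<\infty .
\end{equation*}
The tasks $U_t\sim P$, the crowdworker types $V_k\sim Q$ and the variables $\xi_{t,k}\sim\mathrm{Unif}[0,1]$ are independent and unobserved. Tasks and types take values in arbitrary standard Borel spaces. We call the unknown triple $(F,P,Q)$ a \emph{crowd}. By the Aldous--Hoover theorem \citep{aldous}, every infinite array whose law is invariant under separate permutations of rounds and crowdworkers is a mixture of arrays of this form. Categorical estimates are encoded as standard basis vectors.

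Let $f(u,v)=\E[F(u,v,\xi)]$. As in \citet{kagrecha}, the outcome is the population consensus
\begin{equation*}
Z_t=\lim_{N\to\infty}\frac1N\sum_{k=1}^N Y_{t,k}=\int f(U_t,v)\,Q(dv).
\end{equation*}
For categorical estimates, this is the population's distribution over labels. Write $\Delta_{t,k}=Y_{t,k}-Z_t$ and $\|X\|^2=\E|X|^2$. Expectations include the draw of the types $V=(V_1,V_2,\ldots)$. We omit the index $t$ when only the current round is involved.

\begin{definition}[shared error]
Let $g(u,v)=f(u,v)-\int f(u,v')\,Q(dv')$. The \emph{shared error} of crowdworker $k$ is $g_k=g(U,V_k)=\E[\Delta_k\mid U,V]$. We set $\sigma^2=\|\Delta_k\|^2$ and $\tau^2=\|g_k\|^2\le\sigma^2$.
\end{definition}

The center has a pool of $K$ crowdworkers. It observes their past estimates $Y_{1:t-1}$ and the current estimates $Y_{t,A}$ of the set $A=\{1,\ldots,n\}$, where $n\le K$. The main case is $n=K$, and smaller $n$ allows for missing estimates. Averaging the current estimates has mean squared error (MSE) $\sigma^2/n$.

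Let $\theta$ be the conditional law of $Y_{t,1:K}$ given $V$. This is what an infinite history reveals. A \emph{policy} computes a group estimate from $(Y_{1:t-1},Y_{t,A})$. A \emph{rule} may also use $\theta$. Under any prior over crowds, the clairvoyant estimate $\E[Z_t\mid Y_{t,A},\theta]$ of \citet{kagrecha} is a rule.

Our benchmark is at least as accurate as every rule. The \emph{oracle} knows the crowd and the types, and reports $\E[Z\mid Y_A,V]$. This is the estimate one would learn from unlimited ground truth. Let $R_n$ be its MSE. The \emph{regret} of a group estimate $\hat Z$ is
\begin{equation*}
\Reg(\hat Z)=\|\hat Z-Z\|^2-R_n .
\end{equation*}
Rounds are iid given $V$, so the regret of any rule equals $\|\hat Z-\E[Z\mid Y_A,V]\|^2$.

\section{Crowdsourcing Based on Averaged Predictions}

We first describe the rule that is obtained once the SSL models have converged, and compute its regret. We then give the matching lower bound. Finally, we turn to uncorrelated errors, finite histories and missing estimates.

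\subsection{The General Approach}

\subsubsection*{Self-supervised learning}

We allow the SSL models to be misspecified.

\begin{definition}[model class]
A \emph{model class} consists, for each $s\ge0$, of a vector space $\mathcal H_s$ of measurable maps $h:(\R^d)^s\to\R^d$ with $\|h(Y_{1:s})\|<\infty$. The class is closed under permuting arguments and adding an unused argument, and $\mathcal H_1$ contains the identity. We require that either every $\mathcal H_s$ is finite-dimensional, or every $\mathcal H_s$ contains all such maps. In the second case the class is \emph{unrestricted}.
\end{definition}

Linear models and, when enough moments exist, polynomials of fixed degree are examples. For a finite set $S$ of crowdworkers, let $\Pi_SX$ be the least-squares fit of $X$ by $h(Y_S)$, $h\in\mathcal H_{|S|}$, under the conditional distribution given $V$. For the unrestricted class, $\Pi_SX=\E[X\mid Y_S,V]$. When $S$ and $k$ are in the pool, the prediction $\Pi_SY_k$ is determined by $\theta$ and $Y_S$.

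Two learning curves govern the analysis:
\begin{equation*}
R_s=\|Z-\Pi_{1:s}Z\|^2,\qquad \tau_s^2=\|\Pi_{1:s}\Delta_{s+1}\|^2 .
\end{equation*}
The first is the error of the best model in the class when trained on ground truth. The second measures how much of a new crowdworker's error can be predicted from $s$ others. For a restricted class, regret is measured against that class's $R_n$. Unless we say otherwise, the class is unrestricted.

\subsubsection*{Aggregation}

Partition $A$ into $J\ge2$ folds $T_1,\ldots,T_J$, each of size $m=n/J$, and let $S_j=A\setminus T_j$. The \emph{predict-then-average} rule is
\begin{equation}\label{eq:rule}
\hat Z=\frac1K\Bigg(\sum_{j=1}^J\sum_{k\in T_j}\Pi_{S_j}Y_k+\sum_{k=n+1}^K\Pi_AY_k\Bigg).
\end{equation}
For $n=K$ and $m=1$, it is $\frac1K\sum_k\E[Y_k\mid Y_{-k},\theta]$, which uses exactly the SSL models of predict-each-worker. It needs no gradients or variances. For categorical estimates it is an average of predicted label distributions.

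\begin{theorem}[regret of predict-then-average]\label{thm:main}
For every crowd and every model class, let
\begin{equation*}
\rho_{n,m}=R_{n-m}-R_n+\frac{\tau_n^2-\tau_{n-2m}^2}{m}.
\end{equation*}
\begin{enumerate}
\item[(a)] For all $n\le K$,
\begin{equation*}
\Big|\Reg(\hat Z)-\frac{\tau_n^2}{K}\Big|\le\frac{n^2}{K^2}\,\rho_{n,m}.
\end{equation*}
\item[(b)] As $s\to\infty$, $R_s\downarrow0$ and $\tau_s^2\uparrow\tau^2$. Moreover, $\sum_{n\ge2}\rho_{n,1}\le3\sigma^2$.
\item[(c)] If $m=1$, then $\displaystyle\|\hat Z-Z\|^2\le\frac{\sigma^2-\tau_n^2}{n}+\frac{\tau_n^2}{K}+2\rho_{n,1}\le\frac{\sigma^2}{n}+2\rho_{n,1}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. For intuition, take $n=K$ and $m=1$. By linearity, the prediction of crowdworker $k$ is $\Pi_{-k}Z+\Pi_{-k}\Delta_k$. The first term is the oracle's estimate from $K-1$ crowdworkers. The second has mean zero over the draw of crowdworker $k$. These second terms are dependent, because each crowdworker is an input to the model of every other. However, the inner product of any two is at most $\tau_{K-1}^2-\tau_{K-2}^2$ in absolute value, and these increments telescope. This is why no smoothness or stability assumption is needed.

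Part (c) says that, even with a misspecified class, the rule is no worse than averaging up to a summable remainder.

\begin{corollary}\label{cor:main}
Fix any crowd and any model class.
\begin{enumerate}
\item[(a)] Let $\hat Z^{(K)}$ be the rule with $n=K$ and $m=1$. Then
\begin{equation*}
\lim_{N\to\infty}\frac1N\sum_{K=2}^N\big|K\,\Reg(\hat Z^{(K)})-\tau^2\big|=0 .
\end{equation*}
In particular, $K\,\Reg(\hat Z^{(K)})\to\tau^2$ along a set of $K$ of density one.
\item[(b)] Fix $J\ge3$, and let $m=\lfloor K/J\rfloor$ and $n=Jm$. As $K\to\infty$ through all integers,
\begin{equation*}
\|\hat Z-Z\|^2\le R_{n-m}+\frac{\tau^2+o(1)}{K}.
\end{equation*}
\end{enumerate}
\end{corollary}

\begin{proof}
The summand in (a) is at most $K\rho_{K,1}+\tau^2-\tau_K^2$. Its average tends to zero by Theorem~\ref{thm:main}(b) and Kronecker's lemma. In (b), the MSE is at most $R_{n-m}+\tau^2/K+(\tau^2-\tau^2_{(J-2)m})/m$, and the last term is $o(1/K)$.
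\end{proof}

Part (b) has no exceptional $K$, at the cost of comparing with an oracle that sees about a fraction $1-1/J$ of the pool. Part (a) has none when $\rho_{K,1}$ is eventually nonincreasing, since summability then gives $K\rho_{K,1}\to0$. Some remainder is unavoidable in any bound that holds for all crowds, as the next result shows. It is proved in Appendix~\ref{app:remainder}.

\begin{proposition}\label{prop:remainder}
For each $n=K\ge2$, there are two crowds with $\tau=0$ and $\sigma\le1$ such that every rule has regret at least $1/(5K)$ on one of them.
\end{proposition}

\subsection{A Matching Lower Bound}

A rule can be tailored to any single crowd, so a lower bound must concern a set of crowds. Ours holds on arbitrarily small neighborhoods of every crowd.

\begin{definition}[neighbor]
An \emph{$\epsilon$-neighbor} of $(F,P,Q)$ is a crowd $(F,P,Q')$ with $|dQ'/dQ-1|\le\epsilon$.
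\end{definition}

Neighbors have the same tasks and the same kinds of crowdworkers, in slightly different proportions.

\begin{theorem}[shared error cannot be removed]\label{thm:lower}
For every crowd and every $\epsilon\in(0,1/2)$, there are a prior $\lambda$ over its $\epsilon$-neighbors and a constant $C$ such that, for all $t$, all $1\le n\le K$ and every rule $\tilde Z$,
\begin{equation*}
\int\Reg(\tilde Z)\,d\lambda\;\ge\;\frac1K\Big(\int\tau_n^2\,d\lambda-\epsilon\Big)-\frac{C}{K^2}.
\end{equation*}
Consequently, for $n=K$,
\begin{equation*}
\lim_{\epsilon\to0}\ \liminf_{K\to\infty}\ \inf_{t,\tilde Z}\ \sup_{\epsilon\text{-neighbors}}K\,\Reg(\tilde Z)\;\ge\;\tau^2 .
\end{equation*}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. More rounds tell the center who is in its pool, but not how representative the pool is. The same quantity $\tau_n^2/K$ appears in both theorems. Since $\lambda$ does not depend on $K$, the lower bound also holds after the averaging over $K$ in Corollary~\ref{cor:main}(a).

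\subsection{Extensions}

\subsubsection*{Errors Uncorrelated with the Outcome}

Say that a crowd has \emph{orthogonal errors} if $\E[Z^\top\Delta_k\mid V_k]=0$ almost surely. This holds when, given the types, errors have mean zero and are independent of the outcome, as in the Gaussian setting of \citet{kagrecha}. Differences between crowdworkers are then orthogonal to $Z$ and can serve as control variates.

Let $\Gamma_SX$ be the least-squares fit of $X$, given $V$, by a linear combination of the differences $Y_k-Y_l$ with $k,l\in S$. For $n=K$, define the \emph{corrected rule}
\begin{equation*}
\check Z=\hat Z-\Gamma_A\hat Z .
\end{equation*}
This regression is again determined by $\theta$ and uses no ground truth.

\begin{theorem}[ground truth has no first-order value]\label{thm:orth}
For every crowd with orthogonal errors, there is a sequence $b_s\downarrow0$ such that, for every model class,
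\begin{equation*}
\Reg(\check Z)\le\min\Big\{\Reg(\hat Z),\ \frac{9\,b_{\lfloor K/2\rfloor}}{K}+3\rho_{K,m}\Big\}.
\end{equation*}
In particular, for $m=1$, $K\,\Reg(\check Z)\to0$ along a set of $K$ of density one.
\end{theorem}

The proof is in Appendix~\ref{app:orth}. This does not contradict Theorem~\ref{thm:lower}, because neighbors of such a crowd generally do not have orthogonal errors.

\subsubsection*{Fitting the SSL Models}

The next result passes from rules to policies. Its second part applies, for example, to neural networks with quantized weights. Write $\bar Y_T$ for the average estimate over a set $T$.

\begin{theorem}\label{thm:learn}
Let $\hat Z$ be the rule \eqref{eq:rule} for the unrestricted class, evaluated in round $t$.
\begin{enumerate}
\item[(a)] For each $K$, $n$ and $m$, there is a policy $\hat Z_t$ such that $\|\hat Z_t-\hat Z\|\to0$ as $t\to\infty$ for every crowd.
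\item[(b)] Let $n=K$, and suppose $\E|\Delta_1|^4\le\kappa^4$ for a known $\kappa>0$. Let $\mathcal F$ be any finite set of at least two measurable maps $(\R^d)^{K-m}\to\R^d$, with approximation error
\begin{equation*}
\delta^2=\E\Big[\min_{h\in\mathcal F}\E\big[\,|h(Y_{S_1})-\Pi_{S_1}\bar Y_{T_1}|^2\,\big|\,V\big]\Big].
\end{equation*}
There is a policy, depending on the crowd only through $\kappa$, such that for all $t$,
\begin{equation*}
\|\hat Z_t-\hat Z\|\le\delta+5\kappa\sqrt{\frac JK}\Big(\frac{\log|\mathcal F|}{t}\Big)^{1/4}.
\end{equation*}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:learn}. If $\delta^2=o(1/K)$, the policy in (b) inherits the guarantee of Corollary~\ref{cor:main}(b) as soon as $t/\log|\mathcal F|\to\infty$. Although the required accuracy is $o(1/K)$, the number of rounds carries no additional factor of $K$. The reason is that each regression target is an average over a fold, so its noise is already of order $1/K$.

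\subsubsection*{Addressing Missing Estimates}

Many platforms have a large pool and assign each task to only a few crowdworkers. With $m=1$, Theorem~\ref{thm:main} gives
\begin{equation*}
\Big|\Reg(\hat Z)-\frac{\tau_n^2}{K}\Big|\le\frac{3\sigma^2n^2}{K^2}
\end{equation*}
for all crowds and all $K$. For fixed $n$, the regret vanishes as the pool grows, and Theorem~\ref{thm:lower} shows that the leading constant is optimal. Each regression in \eqref{eq:rule} involves at most $n+1$ crowdworkers. Hence Theorem~\ref{thm:learn}(a) remains true under any fixed assignment in which every set of $n+1$ crowdworkers in the pool responds together infinitely often.

\section{A Study of Three Crowds}\label{sec:study}

\subsection{Data-Generating Processes and Benchmarks}

We take $d=1$, $n=K$ and $m=1$. The variables $\varepsilon_k$ are independent standard Gaussians.
\begin{enumerate}
\item \emph{Binary outcome.} $Z$ is uniform on $\{-1,1\}$ and $Y_k=Z+\varepsilon_k$.
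\item \emph{Spammers.} $Z$ is standard Gaussian, $V_k$ is uniform on $\{0,2\}$, and $Y_k=V_kZ+\varepsilon_k$.
\item \emph{Gaussian factors.} $Y_k=Z+V_k^\top X$, where $Z$, the factors $X$ and the loadings $V_k$ are independent, centered and Gaussian. This is the crowd simulated by \citet{kagrecha}.
\end{enumerate}
Besides averaging and the oracle, we consider their \emph{gradient formula} with exact SSL models. It reports $\sum_k\nu_kY_k$, where
\begin{equation*}
\nu_k=\mathrm{Var}(Z)\,\frac{1-\mathbf 1^\top\nabla\,\E[Y_k\mid Y_{-k},\theta]}{\mathrm{Var}(Y_k\mid Y_{-k},\theta)} .
\end{equation*}

\subsection{Performance Comparisons}

Table~\ref{tab} gives the MSE on the first two crowds. The entries are derived in Appendix~\ref{app:examples}. Each crowd violates one hypothesis of the optimality theorem of \citet{kagrecha}: the first is not Gaussian, and in the second the errors depend on the outcome. In both cases the gradient formula diverges.

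\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
Crowd & Averaging & Gradient formula & Predict-then-average & Oracle\\
\hline
Binary outcome & $1/K$ & $\ge(1-o(1))K^2$ & $\le e^{-(K-1)/2}$ & $\le e^{-K/2}$\\
Spammers & $2/K$ & $\ge K/2$ & $\sim 3/(2K)$ & $\sim1/(2K)$\\
\hline
\end{tabular}
\caption{MSE as a function of the number of crowdworkers.}\label{tab}
\end{table}

The third crowd has no idiosyncratic error, so $\tau=\sigma$. By Theorem~\ref{thm:lower}, every rule has MSE at least $(\sigma^2-o(1))/K$ somewhere in each neighborhood of it. Averaging is therefore locally minimax there, to first order. The large gains over averaging reported for this crowd rely on its errors being orthogonal, and cannot hold uniformly under small changes in the proportions of types.

\section{Literature Review}

We first discuss work in which the target is a population mean and no ground truth is available. We then turn to related settings.

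\textbf{Our problem setting.} The formulation and the SSL step are due to \citet{kagrecha}. On Gaussian crowds with errors independent of the outcome, their rule is exactly optimal at each $K$ once $\mathrm{Var}(Z)$ is known. Our results are first-order in $1/K$ and cover every crowd.

The closest model-free result is that of \citet{aurora}, who build on \citet{krutchkoff} and on work of Johns. They regress each replicate on the others and average the predictions. For conditionally iid replicates, they show that the limiting risk is at most $R_{K-1}$. Theorem~\ref{thm:main}(a) recovers this bound when $\tau=0$. Their argument uses the identity $\E[Y_k\mid Y_{-k}]=\E[Z\mid Y_{-k}]$, which also underlies blind-spot denoising \citep{batson}. With shared error, this identity fails for the predictors that a center learns, and the discrepancy has mean square close to $\tau^2$.

\citet{guan} and \citet{liu} also model individual annotators and combine the predictions. \citet{tosh} bound the loss from predicting through a second view by learning-curve increments, for an intermediate target that is defined using the label. \citet{wu} use separate exchangeability for empirical Bayes matrix recovery. We know of no earlier result that identifies the optimal regret for general exchangeable crowds.

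\textbf{Other problem settings.} Much of the literature estimates a latent true label under structural assumptions. \citet{gao} find the exact error exponent in the Dawid--Skene model, and \citet{shah} allow crowdworkers to specialize. Dependence among language-model judges has been documented by \citet{kohli} and modeled by \citet{bala}. In these settings an error common to the whole population is a further obstacle. In ours it is part of the consensus. Cancelling error by regression on disagreements is the classical minimum-variance combination of forecasts \citep{bates}; see \citet{kuruzov} for a recent use in federated learning. Theorem~\ref{thm:orth} applies this device to a nonlinear estimate.

\textbf{Proof techniques.} Our treatment of cross terms resembles stability analyses of leave-one-out estimates \citep{bousquet}. Telescoping over the number of observations is used by \citet{montanari}. The lower bound adapts the van Trees argument \citep{gill} to a target that depends on the data. Proposition~\ref{prop:remainder} uses the secret-sharing scheme of \citet{shamir}.

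\section{Concluding Remarks}

For every exchangeable crowd with finite variance, the first-order price of having neither ground truth nor a model is the mean square of the shared error divided by the size of the pool. Averaging self-supervised predictions pays this price, and orthogonal errors reduce it to zero.

Several questions remain. We do not know whether some rule removes the exceptional set in Corollary~\ref{cor:main}(a) for every fixed crowd with categorical estimates. Theorem~\ref{thm:orth} concerns converged models, and we give no finite-round guarantee for the correction. Finally, our analysis is specific to squared error, and we have not evaluated the rules on real data.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We work in the Hilbert space of square-integrable $\R^d$-valued functions of $U$ and $(V_k,\xi_k)_{k\ge1}$, with inner product $\langle X,X'\rangle=\E[X^\top X']$. Let $\mathbb M_S$ be the closed span of the vectors $a(V)h(Y_S)$, where $a$ is a bounded scalar function and $h\in\mathcal H_{|S|}$.

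The map $\Pi_S$ is the orthogonal projection onto $\mathbb M_S$. For the unrestricted class, this holds because $\mathbb M_S$ consists of all square-integrable functions of $(V,Y_S)$. For a finite-dimensional class, the least-squares coefficients can be chosen as measurable functions of $V$. Restricting to events on which they are bounded shows that the fit lies in $\mathbb M_S$, and the normal equations show that the residual is orthogonal to $\mathbb M_S$. Likewise, $\Gamma_S$ is the orthogonal projection onto the closed span of the vectors $a(V)(Y_k-Y_l)$ with $k,l\in S$. This is a subspace of $\mathbb M_S$.

Both ranges increase with $S$. By symmetry among crowdworkers, $R_s$ is nonincreasing, $\tau_s^2$ is nondecreasing, and
\begin{equation*}
b_s:=\|(I-\Gamma_{1:s})g_{s+1}\|^2
\end{equation*}
is nonincreasing.

Let $M_k$ be the operator that integrates out $(V_k,\xi_k)$, and let $M_T=\prod_{k\in T}M_k$. These are orthogonal projections, so a vector fixed by one of them is orthogonal to any vector that it annihilates. The operator $M_k$ fixes $Z$, and it fixes $Y_l$ and $g_l$ for $l\ne k$. Since $M_kY_k=Z$, it annihilates $\Delta_k$. It also annihilates $g_k$.

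We use three lemmas.

\begin{lemma}\label{lem:commute}
If $k\notin S$, then $M_k$ commutes with $\Pi_S$ and $\Gamma_S$, and $\Pi_S\Delta_k=\Pi_Sg_k$. If $S$ and $T$ are disjoint, then
\begin{equation*}
\Big\|\Pi_S\sum_{k\in T}\Delta_k\Big\|^2=|T|\,\tau_{|S|}^2,\qquad
\Big\|(I-\Gamma_S)\sum_{k\in T}g_k\Big\|^2=|T|\,b_{|S|}.
\end{equation*}
\end{lemma}

\begin{proof}
For $k\notin S$, we have $M_k[a(V)h(Y_S)]=(M_ka)(V)\,h(Y_S)$. Thus $\mathbb M_S$ is invariant under the self-adjoint operator $M_k$, which therefore commutes with $\Pi_S$. The same argument applies to $\Gamma_S$. Next, $\E[\Delta_k-g_k\mid U,V,Y_S]=0$, so $\Delta_k-g_k$ is orthogonal to $\mathbb M_S$.

For distinct $k,l\in T$, commutation shows that $M_k$ annihilates $\Pi_S\Delta_k$ and fixes $\Pi_S\Delta_l$. These vectors are therefore orthogonal, which gives the first identity. The second follows in the same way.
\end{proof}

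Write $\bar\Delta_j$ and $\bar g_j$ for the averages of $\Delta_k$ and $g_k$ over the fold $T_j$. For $i\ne j$, define
\begin{equation*}
H_j=\Pi_{S_j}\bar\Delta_j,\qquad d_{ij}=H_i-\Pi_{S_i\cap S_j}\bar\Delta_i,\qquad D_j=\Pi_AZ-\Pi_{S_j}Z .
\end{equation*}
Lemma~\ref{lem:commute} and the Pythagorean theorem give
\begin{equation}\label{eq:norms}
\|H_j\|^2=\frac{\tau^2_{n-m}}{m},\qquad
\|d_{ij}\|^2=\beta:=\frac{\tau^2_{n-m}-\tau^2_{n-2m}}{m},\qquad
\|D_j\|^2=\alpha:=R_{n-m}-R_n .
\end{equation}

\begin{lemma}\label{lem:cross}
Let $(W_j)_{j\le J}$ be any one of the three families $(0)$, $(\bar\Delta_j)$ and $(\bar g_j)$. For $i\ne j$,
\begin{equation*}
\langle H_i-W_i,\,H_j-W_j\rangle=\langle d_{ij},d_{ji}\rangle .
\end{equation*}
\end{lemma}

\begin{proof}
The fold $T_j$ is disjoint from $S_j$ and from $T_i$. By Lemma~\ref{lem:commute}, $M_{T_j}$ annihilates $H_j$, $W_j$ and $d_{ji}$, and it fixes $H_i-W_i-d_{ij}=\Pi_{S_i\cap S_j}\bar\Delta_i-W_i$. Hence the left side equals $\langle d_{ij},H_j-W_j\rangle$. Exchanging $i$ and $j$, we see that $M_{T_i}$ annihilates $d_{ij}$ and fixes $H_j-W_j-d_{ji}$. The claim follows.
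\end{proof}

Bounded functions are dense among the mean-zero functions in $L^2(Q)$. By Gram--Schmidt, that space has a finite or countable orthonormal basis $\psi_1,\psi_2,\ldots$ of bounded functions. Set
\begin{equation}\label{eq:basis}
G_j(u)=\int f(u,v)\psi_j(v)\,Q(dv),\qquad e_r(u,v)=g(u,v)-\sum_{j\le r}\psi_j(v)G_j(u).
\end{equation}
Since $g(u,\cdot)$ has mean zero, the $G_j(u)$ are its coefficients in this basis. By Parseval's identity, $\sum_j\|G_j(U)\|^2=\tau^2$, and $\|e_r\|:=\|e_r(U,V_1)\|$ tends to zero as the basis is exhausted.

\begin{lemma}\label{lem:limit}
We have $0\le\tau^2-\tau_s^2\le b_s$ and $b_s\to0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:commute}, $\tau^2-\tau_s^2=\|(I-\Pi_{1:s})g_{s+1}\|^2\le b_s$. For $s\ge2$, let $p=\lfloor s/2\rfloor$ and
\begin{equation*}
\hat G_j=\frac1p\sum_{i=1}^p\psi_j(V_{2i})\,(Y_{2i}-Y_{2i-1}).
\end{equation*}
Given $U$, the summands are iid with mean $G_j(U)$. Therefore $\|\hat G_j-G_j(U)\|^2\le2\sigma^2\|\psi_j\|_\infty^2/p$. The vector $\sum_{j\le r}\psi_j(V_{s+1})\hat G_j$ lies in the range of $\Gamma_{1:s}$, and $V_{s+1}$ is independent of $(U,\hat G_j)$. Hence
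\begin{equation*}
\sqrt{b_s}\le\|e_r\|+\sum_{j\le r}\|\hat G_j-G_j(U)\| .
\end{equation*}
Let $s\to\infty$, and then increase $r$.
\end{proof}

We now prove the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part (a).} Since $\hat Z\in\mathbb M_A$, we have $\Reg(\hat Z)=\|\hat Z-\Pi_AZ\|^2$. Substituting $Y_k=Z+\Delta_k$ in \eqref{eq:rule} gives
\begin{equation}\label{eq:decomp}
K(\hat Z-\Pi_AZ)=m\sum_{j=1}^J(H_j-D_j)+\sum_{k=n+1}^K\Pi_A\Delta_k .
\end{equation}
For $k>n$, $M_k$ annihilates $\Pi_A\Delta_k$ and fixes every other term on the right. Thus
\begin{equation}\label{eq:split}
K^2\,\Reg(\hat Z)=(K-n)\tau_n^2+m^2\Big\|\sum_j(H_j-D_j)\Big\|^2 .
\end{equation}
The vector $D_j$ is orthogonal to $\mathbb M_{S_j}$. This space contains $H_j$, $d_{ji}$ and $H_i-d_{ij}$. It follows that
\begin{equation*}
\|H_j-D_j\|^2=\frac{\tau_{n-m}^2}{m}+\alpha,\qquad
\|d_{ji}-D_j\|^2=\alpha+\beta,\qquad
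\langle H_i,D_j\rangle=\langle d_{ij},D_j\rangle .
\end{equation*}
The last identity, Lemma~\ref{lem:cross} and the Cauchy--Schwarz inequality give, for $i\ne j$,
\begin{equation*}
|\langle H_i-D_i,H_j-D_j\rangle|=|\langle d_{ij}-D_i,\,d_{ji}-D_j\rangle|\le\alpha+\beta .
\end{equation*}
Expand the last term of \eqref{eq:split} and use $n=Jm$. The diagonal terms contribute $n\tau_{n-m}^2+nm\alpha$. The other terms contribute at most $n(n-m)(\alpha+\beta)$ in absolute value. Therefore
\begin{equation*}
|K^2\,\Reg(\hat Z)-K\tau_n^2|\le n(\tau_n^2-\tau_{n-m}^2)+n^2(\alpha+\beta)\le n^2\rho_{n,m},
\end{equation*}
where the last step uses $n\le n^2/m$.

\emph{Part (b).} The $\Delta_k$ are orthogonal and the class contains averaging, so $R_s\le\sigma^2/s$. Lemma~\ref{lem:limit} gives $\tau_s^2\uparrow\tau^2$. By telescoping, $\sum_{n\ge2}\rho_{n,1}\le R_1+2\tau^2\le3\sigma^2$.

\emph{Part (c).} Take $T_k=\{k\}$. The estimate $\frac1n\sum_{k\le n}(Y_k-H_k)$ lies in $\mathbb M_A$, and its error is $\frac1n\sum_{k\le n}(\Delta_k-H_k)$. Each summand has squared norm $\sigma^2-\tau_{n-1}^2$. By Lemma~\ref{lem:cross}, the inner product of two distinct summands is at most $\beta$. Hence
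\begin{equation*}
R_n\le\frac{\sigma^2-\tau_{n-1}^2}{n}+\tau_{n-1}^2-\tau_{n-2}^2\le\frac{\sigma^2-\tau_n^2}{n}+\rho_{n,1}.
\end{equation*}
Adding the bound of part (a) completes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:remainder}}\label{app:remainder}

Let $q$ be an odd prime so large that $K$ uniform draws from $\mathbb F_q\setminus\{0\}$ are distinct with probability at least $4/5$. Fix an injection $\iota:\mathbb F_q^2\to(0,K^{-1/2}]$.

For each $c\in\{-1,1\}$, define a crowd with a single type. A task consists of a fair sign $\omega$ and a polynomial $p$ over $\mathbb F_q$, uniform among those of degree less than $K$ with $p(0)=c\,\omega$. With probability $1/K$, a crowdworker reports $\omega\sqrt K$. Otherwise, the crowdworker draws a uniform $x\ne0$ and reports the \emph{share} $\iota(x,p(x))$ multiplied by an independent fair sign. Then $Z=\omega/\sqrt K$, $\tau=0$, and $\sigma^2=\E[Y_1^2]-1/K\le1$.

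The law of $Y_{1:K}$ does not depend on $c$. To see this, condition on which crowdworkers report shares and on their points $x$. If at most $K-1$ do so, the values of $p$ at the distinct points among these are uniform and independent of $\omega$. If all $K$ do so, the reports depend on the task only through $p$, whose law does not depend on $c$. Hence the two crowds have the same $\theta$, and the inputs to any rule have the same law.

With probability at least $(1-1/K)^K\cdot\frac45\ge\frac15$, all $K$ crowdworkers report shares at distinct points. These determine $p(0)\in\{-1,1\}$, so the oracle reports $c\,p(0)/\sqrt K$. The average squared distance from any number to these two reports is at least $1/K$. Thus the average of the two regrets is at least $1/(5K)$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\emph{Step 1: the prior.} In \eqref{eq:basis}, choose $r$ with $\|e_r\|^2\le\epsilon/4$. If $r=0$ works, then $\tau_n^2\le\epsilon$ and a point mass gives the first claim, so assume $r\ge1$. Choose $\zeta\in(0,\epsilon]$ with $4\zeta\tau^2\le\epsilon$, and let $w=\zeta/\sum_{j\le r}\|\psi_j\|_\infty$. For $\eta\in[-w,w]^r$, let
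\begin{equation*}
q_\eta=1+\sum_{j\le r}\eta_j\psi_j\in[1-\zeta,1+\zeta],\qquad dQ_\eta=q_\eta\,dQ .
\end{equation*}
Give $\eta$ the density $\lambda(\eta)=\prod_jw^{-1}\cos^2(\pi\eta_j/2w)$. It vanishes on the boundary of the cube, and its Fisher information matrix is $(\pi^2/w^2)I$. Write $\E_\eta$ for expectation under the neighbor $(F,P,Q_\eta)$. In the rest of this proof, $\E=\int\E_\eta\,\lambda(\eta)\,d\eta$.

Under $Q_\eta$, the consensus on task $u$ is $Z^\eta(u)=Z^0(u)+\sum_j\eta_jG_j(u)$. For a function $\phi$ of the task, let $\post\phi=\E_0[\phi(U_t)\mid V_A,Y_{t,A}]$. Given the types, the law of tasks and estimates does not depend on $\eta$. Hence $\post\phi$ is also the conditional expectation under every $\eta$, and the oracle reports
\begin{equation*}
z_\eta=\post Z^0+\sum_j\eta_j\post G_j .
\end{equation*}
Moreover, $\theta$ is the same function of $V_{1:K}$ for every $\eta$. So $\tilde Z$ is a fixed function of $(V_{1:K},Y_{1:t-1},Y_{t,A})$. The law of this triple under $\eta$ has density $\prod_{k\le K}q_\eta(V_k)$ with respect to its law under $\eta=0$. We must bound $\mathcal R=\E|\tilde Z-z_\eta|^2$, which we may assume is finite.

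\emph{Step 2: integration by parts.} Define the scores
\begin{equation*}
\ell_j=\frac{\partial}{\partial\eta_j}\log\Big(\lambda(\eta)\prod_{k\le K}q_\eta(V_k)\Big)
=\underbrace{\partial_j\log\lambda(\eta)+\sum_{k\le n}\frac{\psi_j(V_k)}{q_\eta(V_k)}}_{\ell_j'}
+\underbrace{\sum_{n<k\le K}\frac{\psi_j(V_k)}{q_\eta(V_k)}}_{\ell_j''}.
\end{equation*}
With sums over $j\le r$, let
\begin{equation*}
X=\sum_j\ell_j\post G_j,\qquad \gamma=\sum_j\E|\post G_j|^2,\qquad \gamma_\infty=\sum_j\E|G_j(U_t)|^2 .
\end{equation*}
Then $\gamma\le\gamma_\infty\le\tau^2$, where $\tau^2$ refers to the original crowd. Each $\ell_j\post G_j$ is square-integrable. Holding the triple fixed, integrate by parts in $\eta_j$. Since $\partial_jz_\eta=\post G_j$, we get $\E[\ell_j(\tilde Z-z_\eta)^\top\post G_j]=\E|\post G_j|^2$. Summing over $j$ and applying the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:vt}
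\gamma^2\le\mathcal R\cdot\E|X|^2 .
\end{equation}

\emph{Step 3: the second moment of $X$.} Split $X=X'+X''$ according to $\ell=\ell'+\ell''$. Under $Q_\eta$, the vector $(\psi_j(V_k)/q_\eta(V_k))_{j\le r}$ has mean zero and covariance $\int\psi\psi^\top q_\eta^{-1}dQ\preceq I/(1-\zeta)$. Conditioning on $(\eta,V_A,Y_{t,A})$ shows that $X''$ is orthogonal to $X'$ and that
\begin{equation*}
\E|X''|^2\le\frac{(K-n)\gamma}{1-\zeta}.
\end{equation*}
The vector $X'$ is the conditional expectation of $\sum_j\ell_j'G_j(U_t)$ given the same variables. Since $U_t$ is independent of $(\eta,V)$, Jensen's inequality gives
\begin{equation*}
\E|X'|^2\le\Big(\frac{\pi^2}{w^2}+\frac{n}{1-\zeta}\Big)\gamma_\infty .
\end{equation*}
Under $Q_\eta$ and given $U_t$, the variables $\psi_j(V_k)Y_{t,k}/q_\eta(V_k)$ for $k\le n$ are iid with mean $G_j(U_t)$. Their unconditional second moment is at most $2\|\psi_j\|_\infty^2\E_0|Y_{t,1}|^2$. The conditional mean $\post G_j$ predicts $G_j(U_t)$ at least as well as their average does. Therefore
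\begin{equation*}
n(\gamma_\infty-\gamma)\le C_1:=2\,\E_0|Y_{t,1}|^2\sum_j\|\psi_j\|_\infty^2 .
\end{equation*}
With $C=C_1+\pi^2\tau^2/w^2$, the last three displays give $\E|X|^2\le(K\gamma+C)/(1-\zeta)$. By \eqref{eq:vt},
\begin{equation}\label{eq:lb}
\mathcal R\ge\frac{(1-\zeta)\gamma^2}{K\gamma+C}\ge\frac{(1-\zeta)\gamma}{K}-\frac{C}{K^2}.
\end{equation}

\emph{Step 4: comparison with $\tau_n^2$.} For the neighbor $\eta$, $\tau_n^2$ is the expectation of the variance of $\post f(\cdot,v)$ under $v\sim Q_\eta$. A variance is at most the second moment about any point. Taking that point to be $\post Z^0$ gives
\begin{align*}
\int\tau_n^2\,d\lambda
&\le(1+\zeta)\,\E\int|\post g(\cdot,v)|^2Q(dv)\\
&\overset{(a)}{=}(1+\zeta)\Big(\gamma+\E\int|\post e_r(\cdot,v)|^2Q(dv)\Big)
\overset{(b)}{\le}(1+\zeta)\Big(\gamma+\frac\epsilon4\Big).
\end{align*}
Here $(a)$ uses orthonormality of the $\psi_j$, and $(b)$ is Jensen's inequality. It follows that
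\begin{equation*}
(1-\zeta)\gamma\ge\int\tau_n^2\,d\lambda-\frac\epsilon2-2\zeta\tau^2\ge\int\tau_n^2\,d\lambda-\epsilon .
\end{equation*}
Together with \eqref{eq:lb}, this proves the first claim.

For the second claim, let $n=K\to\infty$. For each neighbor, $\tau_K^2$ increases to that neighbor's mean squared shared error, by Theorem~\ref{thm:main}(b). This limit is the expected variance of $f(U,v)$ under $v\sim Q'$. It is at least $(1-\epsilon)\tau^2$ because $dQ'/dQ\ge1-\epsilon$. By monotone convergence, the limit inferior in the statement is at least $(1-\epsilon)\tau^2-\epsilon$. \qed

\section{Proof of Theorem~\ref{thm:orth}}\label{app:orth}

We use the notation of Appendix~\ref{app:main}, with $n=K$. Orthogonal errors give $\E[a(V)Z^\top(Y_k-Y_l)]=0$, so $\Gamma_A\Pi_AZ=\Gamma_AZ=0$. Since $\check Z\in\mathbb M_A$,
\begin{equation*}
\Reg(\check Z)=\|(I-\Gamma_A)(\hat Z-\Pi_AZ)\|^2\le\Reg(\hat Z).
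\end{equation*}
By \eqref{eq:decomp},
\begin{equation*}
\hat Z-\Pi_AZ=\frac1K\sum_{k\le K}g_k+\frac1J\sum_j(H_j-\bar g_j)-\frac1J\sum_jD_j .
\end{equation*}
Let $b=b_{\lfloor K/2\rfloor}$. We bound the three terms in turn.

For the first, split $A$ into sets $S$ and $T$ of sizes $\lfloor K/2\rfloor$ and $\lceil K/2\rceil$. By Lemma~\ref{lem:commute},
\begin{equation*}
\Big\|(I-\Gamma_A)\sum_{k\le K}g_k\Big\|
\le\Big\|(I-\Gamma_S)\sum_{k\in T}g_k\Big\|+\Big\|(I-\Gamma_T)\sum_{k\in S}g_k\Big\|
\le\sqrt{2Kb}.
\end{equation*}
So after applying $I-\Gamma_A$, the first term has squared norm at most $2b/K$.

For the second, $H_j=\Pi_{S_j}\bar g_j$ and $\|\bar g_j\|^2=\tau^2/m$. By Lemma~\ref{lem:limit} and $m\le K/2$, we have $\|H_j-\bar g_j\|^2=(\tau^2-\tau^2_{K-m})/m\le b/m$. By Lemma~\ref{lem:cross}, the second term has squared norm at most $b/K+\beta$.

By \eqref{eq:norms}, the third term has squared norm at most $\alpha$. Since $I-\Gamma_A$ is a contraction,
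\begin{equation*}
\Reg(\check Z)\le3\Big(\frac{3b}{K}+\alpha+\beta\Big)\le\frac{9b}{K}+3\rho_{K,m}.
\end{equation*}
The final assertion follows from Lemma~\ref{lem:limit} and Kronecker's lemma, as in Corollary~\ref{cor:main}. \qed

\section{Proof of Theorem~\ref{thm:learn}}\label{app:learn}

\emph{Part (a).} Estimate each regression in \eqref{eq:rule} by the partitioning estimate. It averages the past responses whose inputs lie in the same grid cube as the current input, and returns zero if there are none. Let the side length tend to zero, with $t$ times the volume of a cube tending to infinity. For every iid sample with a square-integrable response, the expected squared distance between this estimate and the regression function tends to zero \citep[Theorem~4.2]{gyorfi}. We apply this coordinatewise, conditionally on $V$.

It remains to integrate over $V$. The estimate has the form $\sum_{i<t}w_iY_{i,k}$, with $w_i\ge0$ and $\sum_iw_i\le1$. The weight $w_i$ is unchanged when rounds $i$ and $t$ are exchanged. By Jensen's inequality, the conditional second moment of the estimate is at most
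\begin{equation*}
\sum_{i<t}\E[w_i|Y_{i,k}|^2\mid V]=\sum_{i<t}\E[w_i|Y_{t,k}|^2\mid V]\le\E[|Y_{t,k}|^2\mid V].
\end{equation*}
Dominated convergence now applies.

\emph{Part (b).} Since $\hat Z=\frac1J\sum_j\Pi_{S_j}\bar Y_{T_j}$, it suffices to estimate each term to the stated accuracy. Fix a fold $T$ with complement $S$. Let $W=\bar Y_T-\bar Y_S$ and $\mu=\Pi_SW$, so that $\Pi_S\bar Y_T=\bar Y_S+\mu$.

We have $W=\sum_kc_k\Delta_k$ with $\sum_kc_k^2=1/m+1/(K-m)\le2/m$. Given $U$, the $\Delta_k$ are iid and centered. Expanding the fourth power gives
\begin{equation*}
\E|W|^4\le3\Big(\sum_kc_k^2\Big)^2\kappa^4\le\frac{12\kappa^4}{m^2}.
\end{equation*}
Let $\clip$ be the projection onto the ball of radius $B$ about zero, and let $\mu_B=\Pi_S\clip(W)$. Since $|W-\clip(W)|=(|W|-B)_+\le|W|^2/(4B)$,
\begin{equation*}
\|\mu-\mu_B\|\le c:=\frac{\sqrt3\,\kappa^2}{2mB}.
\end{equation*}

Treat the functions $h_B=\clip(h(Y_S)-\bar Y_S)$, $h\in\mathcal F$, as experts for the response $\clip(W)$. For $x$ and $y$ in the ball, $x\mapsto\exp(-|x-y|^2/(8B^2))$ is concave. Hence the exponentially weighted average with learning rate $1/(8B^2)$ has cumulative squared loss within $8B^2\log|\mathcal F|$ of that of every expert, on every sequence \citep[Proposition~3.1]{cbl}. Let $\phi_i$ be its predictor in round $i$, which depends only on earlier rounds, and let $\phi=\frac1t\sum_{i\le t}\phi_i$.

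Take expectations of this loss bound over $t$ rounds, conditionally on $V$, and subtract the loss of $\mu_B$ from both sides. Jensen's inequality then gives
\begin{equation*}
\E\big[|\phi(Y_S)-\mu_B|^2\mid V\big]\le\min_{h\in\mathcal F}\E\big[|h_B-\mu_B|^2\mid V\big]+\frac{8B^2\log|\mathcal F|}{t}.
\end{equation*}
Because $\mu_B$ lies in the ball, $|h_B-\mu_B|\le|h(Y_S)-\Pi_S\bar Y_T|+|\mu-\mu_B|$. By the triangle inequality,
\begin{equation*}
\|\phi(Y_S)-\mu\|\le\delta+2c+B\sqrt{8\log|\mathcal F|/t}.
\end{equation*}
The policy estimates $\Pi_S\bar Y_T$ by $\bar Y_S+\phi(Y_S)$, with $B=\kappa m^{-1/2}(t/\log|\mathcal F|)^{1/4}$. The claim follows from $\sqrt3+\sqrt8<5$ and $m=K/J$. \qed

\section{Details for Table~\ref{tab}}\label{app:examples}

\emph{Binary outcome.} Given $s$ estimates with sum $L$, the outcome has posterior mean $\tanh L$ and posterior variance $\sech^2L$. Let $p_\pm$ be the densities of $Y_{1:s}$ given $Z=\pm1$. Then
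\begin{equation*}
R_s\le\E[\sech L]=\int\sqrt{p_+p_-}=e^{-s/2}.
\end{equation*}
Since $\tau=0$, Theorem~\ref{thm:main}(a) bounds the MSE of predict-then-average by $R_{K-1}$.

With $L_k=\sum_{l\ne k}Y_l$, the gradient formula has weights
\begin{equation*}
\nu_k=\frac{1-(K-1)\sech^2L_k}{1+\sech^2L_k}.
\end{equation*}
Almost surely $\max_{k\le K}|L_k/K-Z|\to0$. Hence $\max_{k\le K}|\nu_k-1|\to0$, and $\frac1K\sum_k\nu_kY_k\to Z$. By Fatou's lemma, the MSE is at least $(1-o(1))K^2$.

\emph{Spammers.} Here $g_k=(V_k-1)Z$, so $\tau^2=1$, $\sigma^2=2$ and $\tau_s^2=1-R_s$. Also, $R_s=\E[1/(1+4N_s)]$, where $N_s$ is binomial with parameters $s$ and $1/2$. By Hoeffding's inequality, $sR_s\to1/2$. Hence $\rho_{K,1}\le2(R_{K-2}-R_K)=o(1/K)$, and Theorem~\ref{thm:main}(a) gives an MSE of $(1/2+1+o(1))/K$.

Given $V$, the weights of the gradient formula are constants. The estimate of a crowdworker with $V_k=0$ is independent of the outcome and of all other estimates. Its SSL gradient is zero and its conditional variance is one, so $\nu_k=1$. Each such crowdworker adds one to the MSE, and their expected number is $K/2$.

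\end{document}
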